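\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,url,hyperref}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{thmA}{Theorem A}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf e}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Exact Convergence Rate of AMSGrad without Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard convex guarantees for AMSGrad and AdamX require a projection onto a bounded set, which implementations omit. We determine the worst-case error of both optimizers without projection, on convex Lipschitz functions on $\R^d$, up to a logarithmic factor for each $d$. The objective value at the last iterate always converges to the minimum, but far more slowly than the projected theory suggests. With step sizes $\alpha/\sqrt t$, the error after $T$ steps is of order $T^{-1/(2^{d+1}-2)}$ for exact gradients and $T^{-1/(2^{d+2}-2)}$ for bounded stochastic gradients. The iteration complexity is therefore doubly exponential in the dimension. It remains so for every nonincreasing step size schedule and under averaging. We also find the exact effect of the constant added to the denominator. Finally, we show that a one-line change of the update restores the rate $T^{-1/2}$, up to a logarithm.

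\medskip
\noindent{\sc Keywords.} Adam, AMSGrad, AdamX, unconstrained convex optimization, last iterate, lower bounds.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and our contributions}

Adam \cite{KB} is a standard optimizer for neural networks. Reddi et al.\ \cite{RKK} showed that it can fail on convex problems, and they designed AMSGrad as a provably convergent replacement. Phuong and Phong \cite{PP} found a gap in that proof, repaired it for decaying momentum, and introduced the variant AdamX. Alacaoglu et al.\ \cite{AMMC} later covered constant momentum. Each of these convex theorems concerns an algorithm that projects its iterates onto a bounded set. The code that is run in practice, including in the experiments of \cite{PP}, does not project.

{\medskip\noindent\bf Our contribution.}
We determine what AMSGrad and AdamX guarantee on convex Lipschitz problems when the projection is left out. The two optimizers are given in Algorithm \ref{alg:main}, and the notation is explained in Section \ref{sec:prelim}. As in \cite{RKK,PP}, there is no bias correction. The stabilizer $\delta$ equals $0$ in those papers' theorems and is typically $10^{-8}$ in software.

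\begin{algorithm}[H]
\caption{AMSGrad \cite{RKK} and AdamX \cite{PP} without projection.}\label{alg:main}
\begin{algorithmic}
\State\textbf{Input:} $x_1\in\R^d$, $\{\alpha_t\}$, $\{\beta_{1,t}\}$, $\beta_2$, $\delta\ge0$
\State Set $m_0=v_0=\hat v_0=0$ and $\theta_1=1$
\State For $t\ge2$, set $\theta_t=1$ (AMSGrad) or $\theta_t=(1-\beta_{1,t})^2/(1-\beta_{1,t-1})^2$ (AdamX)
\For{$t=1,2,\dots$}
\State Receive a gradient $g_t$ at $x_t$
\State $m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$
\State $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
\State $\hat v_t=\max(\theta_t\hat v_{t-1},v_t)$ and $u_t=\sqrt{\hat v_t}+\delta$
\State $x_{t+1}=x_t-\alpha_tm_t/u_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The known guarantee can be summarized as follows. It is quoted only for comparison.

\begin{thmA}[{\cite[Theorem 4.1]{PP} and \cite{AMMC}}]
Let $\alpha_t=\alpha/\sqrt t$ and $\beta_1<\sqrt{\beta_2}$. Let $\beta_{1,t}$ be $\beta_1\lambda^{t-1}$ with $0<\lambda<1$, or $\beta_1/t$, or $\beta_1$. Suppose that AMSGrad projects onto a convex set of $\ell_\infty$-diameter $D_\infty$, and that the losses are convex with $\norm{g_t}_\infty\le G$. Then its average regret is
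\[
O\Big(\frac{dG}{\sqrt T}\Big(\frac{D_\infty^2}{\alpha}+\alpha\sqrt{1+\ln T}\Big)\Big),
\]
with a constant depending on $\beta_1$, $\beta_2$ and $\lambda$.
\end{thmA}

For stochastic gradient descent on a fixed convex objective, the projection can be dropped and the diameter replaced by the initial distance to a minimizer. One may expect the same of AMSGrad. We prove that this is false, and that the true answer is given by the function
\begin{equation}\label{eq:E}
\cE_n(\sigma)=\min_{1\le j\le n}\left(\frac{(G/\delta)^{n-j}}{\sigma}\right)^{1/(2^j-1)},\qquad \sigma\ge1,\quad 0\le\delta\le G.
\end{equation}
When $\delta=0$ only the term $j=n$ is kept, so that $\cE_n(\sigma)=\sigma^{-1/(2^n-1)}$. For $\alpha_t=\alpha/\sqrt t$, \emph{the worst-case error of $x_T$ is $G\alpha\,\cE_n(\sqrt T)$, where $n=d$ for exact gradients and $n=d+1$ for stochastic gradients.} Our upper and lower bounds differ by a factor $C^d\ln^3(eT)$, where $C$ does not depend on $d$, $T$ or $\delta$. The two extreme regimes are the following.
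\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 & $\delta=0$ & $\delta>0$ and $T\ge(G/\delta)^{2n-1}$\\ \hline
exact gradients & $T^{-1/(2^{d+1}-2)}$ & $(G/\delta)^{d-1}\,T^{-1/2}$\\
stochastic gradients & $T^{-1/(2^{d+2}-2)}$ & $(G/\delta)^{d}\,T^{-1/2}$
\end{tabular}
\end{center}
For example, with $\delta=0$ and exact gradients, accuracy $\eps$ takes about $\eps^{-2}$, $\eps^{-6}$, $\eps^{-14}$ and $\eps^{-30}$ steps in dimensions $1$, $2$, $3$ and $4$. The stochastic lower bound holds even for smooth functions with independent additive noise. All the results allow constant or decreasing momentum and need no relation between $\beta_1$ and $\beta_2$.

{\medskip\noindent\bf Paper roadmap.}
Section \ref{sec:prelim} contains the setup and elementary lemmas. The lower bounds are proved in Section \ref{sec:lower} and the matching upper bounds in Section \ref{sec:upper}. Section \ref{sec:new} gives a modified update that avoids the slowdown.

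{\medskip\noindent\bf Related works.}
Orabona and P\'al \cite{OP} showed that adaptive mirror descent can have linear regret on an unbounded domain. Their losses are adversarial, whereas our objective is one fixed function. The nonconvex analysis of AMSGrad in \cite{CLSH} needs no projection, but it bounds gradient norms, and our hard functions have tiny gradients at poor points. Yang et al.\ \cite{YLFH} give lower bounds on gradient norms for AMSGrad with a scalar step size. The unconstrained convex bounds of Tao et al.\ \cite{Tao} involve the distance from the iterates to a minimizer.

For AdaGrad \cite{DHS} on $\R^d$, convergence on smooth or generalized smooth convex functions is proved in \cite{TP,LNEN,BL}, where the coordinatewise results use exact gradients. Ou and Wang \cite{OW} give one-dimensional stochastic lower bounds for unprojected AdaGrad, and \cite{PSPG} studies the last iterate of its scalar version. We know of no earlier work that finds the rate of unprojected coordinatewise AMSGrad on convex Lipschitz functions.

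Our proofs borrow several ideas. Bounding a weighted distance by a product of ratios of weights is the variable metric Fej\'er technique \cite{CV,TP}. By itself it costs a factor of order $(G/\delta)^d$ and gives no uniform rate for $\delta=0$. Using earlier iterates as comparison points on shrinking intervals comes from \cite{SZ,JNN}. We treat momentum by summation by parts, as in \cite{AMMC}. Noise that is balanced by a rare large gradient already appears in \cite{RKK}.

\section{Preliminaries}\label{sec:prelim}

{\noindent\bf Notation.}
The $i$th coordinate of $x_t$ is $x_{t,i}$, and $\be_i$ is the $i$th basis vector. Operations on vectors are coordinatewise, with $0/0=0$. We write $a_+=\max(a,0)$ and $\norm y_u^2=\sum_iu_iy_i^2$. Note that $1/\sigma\le\cE_n(\sigma)\le1$.

{\medskip\noindent\bf Optimization setup.}
Fix $D,G>0$. The function $f:\R^d\to\R$ is convex, and all its subgradients have $\ell_\infty$-norm at most $G$. It has a minimizer $x^*$ with $\norm{x_1-x^*}_\infty\le D$, and $f^*=f(x^*)$. A problem is \emph{exact} if $g_t\in\partial f(x_t)$. It is \emph{stochastic} if $\norm{g_t}_\infty\le G$ and $\E_t\,g_t\in\partial f(x_t)$, where $\E_t$ denotes expectation given $g_1,\dots,g_{t-1}$. The regret is $R(T)=\sum_{t=1}^T(f(x_t)-f^*)$.

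Throughout, the step sizes $\alpha_t$ are positive and nonincreasing, and
\[
1>\beta_1=\beta_{1,1}\ge\beta_{1,2}\ge\dots\ge0,\qquad 0\le\beta_2<1,\qquad 0\le\delta\le G.
\]
We put
\[
\kappa=\max\{(1-\beta_1)^{-1},(1-\beta_2)^{-1/2}\}\ge1.
\]
Replacing $f$, $g_t$, $x_1$, $\alpha_t$, $\delta$ by $f(\varrho\,\cdot)/(G\varrho)$, $g_t/G$, $x_1/\varrho$, $\alpha_t/\varrho$, $\delta/G$ divides every iterate by $\varrho$. So we may normalize $G$ and one length $\varrho$ to $1$.

In the next two lemmas we fix a coordinate and omit its index. They hold for any sequence $g_t$.

\begin{lem}\label{lem:basic}
Let $\bar g_t=\max_{s\le t}|g_s|$.
\begin{enumerate}[\rm(a)]
\item The sequence $u_t$ is nondecreasing, $\bar g_t/\kappa\le u_t\le\kappa(\bar g_t+\delta)$, and $|m_t|\le\bar g_t$. In particular, $|x_{t+1}-x_t|\le\kappa\alpha_t$.
\item If $g_s\le0$ for all $s<t$, then $x_t\ge x_1+\sum_{s<t}\alpha_s|g_s|/(\kappa u_s)$.
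\item If $\omega\le t'\le t$ and $u_\omega>0$, then
\[
x_t\ge x_{t'}-\frac{\kappa\alpha_1(m_\omega)_+}{u_\omega}-\frac{\kappa}{u_\omega}\sum_{\omega<s<t}\alpha_s(g_s)_+ .
\]
Moreover, $\kappa\alpha_1(m_\omega)_+/u_\omega\le\kappa^2\alpha_1$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\theta_t\ge1$ and $\prod_t\theta_t\le\kappa^2$. Hence $\hat v_t$ is nondecreasing and lies between $\max_{s\le t}v_s$ and $\kappa^2\max_{s\le t}v_s$. Also $(1-\beta_2)g_s^2\le v_s\le\bar g_s^2$, and $m_t$ is a convex combination of $0,g_1,\dots,g_t$. This gives (a). In (b) we have $m_s\le g_s/\kappa$ for $s<t$. For (c), if $r\ge\omega$ then
\[
(m_r)_+\le\beta_1^{r-\omega}(m_\omega)_++\sum_{\omega<s\le r}\beta_1^{r-s}(g_s)_+ .
\]
Multiply by $\alpha_r/u_r\le\alpha_r/u_\omega$, sum over $t'\le r<t$, and use $\sum_{j\ge0}\beta_1^j\le\kappa$.
\end{proof}

\begin{lem}\label{lem:mom}
The numbers $b_t=\alpha_t\beta_{1,t}/(1-\beta_{1,t})$ are nonincreasing and satisfy $0\le b_t\le\kappa\alpha_t$. For $q\le t$,
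\[
\alpha_t(g_t-m_t)=b_t(m_t-m_{t-1})\qquad\text{and}\qquad\Big|\sum_{r=q}^t\alpha_r(g_r-m_r)\Big|\le2\kappa^2\alpha_qu_t .
\]
\end{lem}

\begin{proof}
The identity restates the update of $m_t$. By Abel's inequality, the absolute value of the sum is at most $b_q\max_{q\le r\le t}|m_r-m_{q-1}|\le2b_q\bar g_t$.
\end{proof}

\begin{lem}\label{lem:mart}
Let $Z_r$ be adapted random variables with $|Z_r|\le1/2$. With probability at least $1-\zeta$, for all $t$,
\[
\sum_{r\le t}\E_rZ_r\le\sum_{r\le t}(Z_r+Z_r^2)+\ln(1/\zeta).
\]
\end{lem}

\begin{proof}
Since $e^{-z-z^2}\le1-z$ for $|z|\le1/2$, we have $\E_re^{-Z_r-Z_r^2}\le e^{-\E_rZ_r}$. Thus $\exp\sum_{r\le t}(\E_rZ_r-Z_r-Z_r^2)$ is a nonnegative supermartingale starting at $1$. Apply Ville's maximal inequality.
\end{proof}

We also use Nesterov's smoothing of the maximum. For $\mu>0$, let
\[
\Phi(w)=\max\Big\{\ip pw-\frac\mu2\norm p_2^2:\ p\ge0,\ \sum_kp_k\le1\Big\}.
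\]
This function is convex, and its gradient is the maximizer $p$ and is $(1/\mu)$-Lipschitz \cite[Theorem 1]{N05}.

\begin{lem}\label{lem:phi}
We have $\Phi(0)=0$ and $\Phi(w)\ge\max(0,\max_kw_k-\mu/2)$. The $k$th coordinate of $\nabla\Phi(w)$ vanishes if $w_k\le0$, or if $w_k\le w_j-\mu$ for some $j$.
\end{lem}

\begin{proof}
For the inequality, take $p=0$ and $p=\be_k$. Now suppose that $p_k>0$. In the first case, decreasing $p_k$ increases the objective. In the second, moving mass from $k$ to $j$ increases it at rate $w_j-w_k-\mu p_j+\mu p_k>0$.
\end{proof}

\section{Issue in AMSGrad without projection}\label{sec:lower}

For exact gradients and $\beta_1=0$, the usual convergence proof rests on the inequality
\begin{multline}\label{eq:box}
\norm{x_{t+1}-x^*}_{u_t}^2+2\alpha_t(f(x_t)-f^*)\\
\le\norm{x_t-x^*}_{u_{t-1}}^2+\boxed{\norm{x_t-x^*}_{u_t-u_{t-1}}^2}+\norm{x_{t+1}-x_t}_{u_t}^2 .
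\end{multline}
With a projection, the boxed terms add up to at most $D_\infty^2\sum_iu_{T,i}$. Without it, a coordinate can travel far while its weight $u_{t,i}$ is tiny and receive a large weight afterwards. The next theorem shows the damage that this causes.

\begin{thm}[Lower bounds]\label{thm:lower}
There is $c\in(0,1)$, depending only on $\kappa$, such that the following holds for Algorithm \ref{alg:main} and all $d\ge1$, $T\ge2$.
\begin{enumerate}[\rm(i)]
\item Let $\varrho=\max(D,\alpha_1)$ and $\sigma\ge\max(1,\sum_{t\le T}\alpha_t/\varrho)$. There is an exact problem, with $f$ differentiable at $x_1,\dots,x_T$, such that every convex combination $\bar x$ of $x_2,\dots,x_T$ satisfies
\[
f(\bar x)-f^*\ge c^d\,G\varrho\,\cE_d(\sigma).
\]
\item Let $\alpha_t=\alpha/\sqrt t$ and $T\ge c^{-d}$. There is a stochastic problem such that every convex combination $\bar x$ of the $x_t$ with $T/2\le t\le T$ satisfies
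\[
\E f(\bar x)-f^*\ge c^d\,G\alpha\,\cE_{d+1}(\sqrt T).
\]
In this problem $\nabla f$ is $(G/\alpha)$-Lipschitz, and $g_t=\nabla f(x_t)+\xi_t$ with independent vectors $\xi_t$.
\end{enumerate}
\end{thm}

In (i) one may always take $\sigma=T$. Hence, for $\delta=0$, no nonincreasing schedule guarantees an error below $c^dGD\,T^{-1/(2^d-1)}$, even if it is tuned to $D$, $G$, $d$ and $T$.

\begin{ex}[informal picture for $d=2$]
Let $\delta=0$ and $\alpha_t=1/\sqrt t$, and start at $(1,0)$, with a minimizer at the origin. A steep wall at the starting point makes $u_{1,1}\approx1$. Next to the wall, the slope in the first coordinate is only $\eps$, so that coordinate needs $\eps^{-2}$ steps to move appreciably. During this time a tiny negative slope acts on the second coordinate. The update is scale invariant, so the second coordinate moves at full speed, to distance $1/\eps$. There it meets its own wall, and $u_{t,2}$ jumps to about $1$. It must then return along a slope $\eps^2$, which takes $\eps^{-6}$ steps. The error stays of order $\eps$ throughout. A third coordinate could use this time to travel to distance $\eps^{-3}$, and so on.
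\end{ex}

{\medskip\noindent\bf The construction.}
Normalize $G=1$. Suppose that $\alpha_1\le1$ and $\sigma\ge\max(1,\sum_{t\le T}\alpha_t)$. Put $B=480\kappa^6$. Fix $n\ge1$, and assume that $\delta\le B^{-3}$ if $n\ge2$. Write $\cE=\cE_n(\sigma)$, and fix a number $D_1$ with
\begin{equation}\label{eq:D1}
\max\Big(\frac1{12\kappa^4},\frac{\alpha_1}{3\kappa^2}\Big)\le D_1\le1 .
\end{equation}
Define $\eps_k$, $D_k$, $a_k$ for $k\le n$, and $\mu$, by
\begin{gather*}
\eps_1=\frac{D_1\cE}{B^{n+1}},\qquad \eps_{k+1}=\frac{\eps_k}6,\qquad
D_{k+1}=D_k\min\Big(\frac{D_k}{B\eps_1},\frac1{\sqrt{B\delta}}\Big),\\
a_k=\frac{\eps_k}{D_k},\qquad \mu=\frac{\eps_1}{B^n}\ge\frac{\cE}{B^{2n+2}} .
\end{gather*}
We label the coordinates $k=k_0,\dots,n$, where $k_0\in\{1,2\}$, and put
\[
\ell_k(z)=a_kz_k-a_{k+1}z_{k+1},\qquad F(z)=\Phi(\ell(z)),\qquad \ell=(\ell_{k_0},\dots,\ell_n).
\]
Terms with index $n+1$ are omitted. By Lemma \ref{lem:phi}, $F\ge0=F(0)$.

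The proof of Theorem \ref{thm:lower} uses Lemmas \ref{lem:par}, \ref{lem:lock} and \ref{lem:relay} below.

\begin{lem}\label{lem:par}
We have $a_n\le\dots\le a_1\le1/4$, and $D_k\ge4\kappa^2$ for $k\ge2$. The gradient $\nabla F$ is $1$-Lipschitz, and $|\partial_kF|\le a_k$. Moreover,
\begin{equation}\label{eq:par}
\kappa^2D_{k+1}\Big(1+\frac{\delta}{a_{k+1}}\Big)\le\frac{D_k}{16\kappa^2a_k}\quad(k<n),\qquad
\sigma\le\frac{D_n}{16\kappa^2a_n}.
\end{equation}
\end{lem}

\begin{proof}
Let $X_k=D_k/(B\eps_1)$ and $Y=(B\delta)^{-1/2}$. Then $X_1=B^n/\cE\ge B$ and $X_{k+1}=X_k\min(X_k,Y)$, and $Y\ge B$ if $n\ge2$. Thus $D_{k+1}\ge BD_k$. With \eqref{eq:D1} and $a_1=\cE/B^{n+1}$, this gives the first two claims.

The map $\ell$ has operator norm at most $2a_1$. So $\nabla F$ has Lipschitz constant at most $4a_1^2/\mu=4\cE/(BD_1)\le1$. Also $\partial_kF(z)=a_k(p_k-p_{k-1})$, where $p=\nabla\Phi(\ell(z))$ and $p_{k_0-1}=0$.

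By definition, $D_{k+1}\le D_k/(Ba_k)$ and $\delta D_{k+1}/a_{k+1}\le6D_k/(Ba_k)$. Since $B\ge112\kappa^4$, the first inequality in \eqref{eq:par} follows. Finally, $X_k$ is increasing, so $X_n=X_1^{2^{j-1}}Y^{n-j}$ for some $1\le j\le n$. By \eqref{eq:E},
\[
\frac{D_n}{a_n}\ge\frac{D_n^2}{\eps_1}=BD_1X_1^{2^j-1}Y^{2(n-j)}\ge B^2D_1\,\cE^{-(2^j-1)}\delta^{-(n-j)}\ge B^2D_1\sigma\ge16\kappa^2\sigma.\qedhere
\]
\end{proof}

Consider a run of Algorithm \ref{alg:main} and a time $\omega$. Put $p_t=0$ for $t<\omega$ and $p_t=\nabla\Phi(\ell(x_t))$ for $t\ge\omega$. Let $A_k(t)=\sum_{s<t}\alpha_sp_{s,k}$. The following inequality says that coordinate $k$ is held far from $0$:
\begin{equation}\label{eq:lock}
x_{t,k}\ge\tfrac34D_k-4\kappa^2a_kA_k(t).
\end{equation}

\begin{lem}\label{lem:lock}
Suppose that $D_k\ge4\kappa^2\alpha_1$, and that $g_{t,k}\le a_kp_{t,k}$ whenever $x_{t,k}<D_k$. If $x_{s,k}\ge D_k$ and $g_{s,k}\ge1/4$, then \eqref{eq:lock} holds for all $t\ge s$.
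\end{lem}

\begin{proof}
Let $s'\in[s,t]$ be the last time with $x_{s',k}\ge D_k$. Then $u_{s',k}\ge1/(4\kappa)$ by Lemma \ref{lem:basic}(a). Apply Lemma \ref{lem:basic}(c) with both of its starting times equal to $s'$.
\end{proof}

\begin{defn}
The run is a \emph{relay from time $\omega$} if it has the following two properties.
\begin{enumerate}[(R1)]
\item Each coordinate $k>k_0$ starts at $0$, and $g_{t,k}=a_k(p_{t,k}-p_{t,k-1})$ whenever $x_{t,k}<D_k$. At the first time $t=\omega_k$ with $x_{t,k}\ge D_k$, we have $g_{t,k}\ge1/4$. If there is no such time, $\omega_k=\infty$.
\item For $k=k_0$, we have $x_{1,k}\ge-D_k$, and $g_{t,k}\le a_kp_{t,k}$ whenever $x_{t,k}<D_k$. Inequality \eqref{eq:lock} holds for all $t\ge\omega_{k_0}:=\omega$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:relay}
In a relay from time $\omega\le T$, we have $F\ge\mu$ on the convex hull of $x_\omega,\dots,x_T$.
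\end{lem}

\begin{proof}
By (R1), (R2) and Lemma \ref{lem:lock}, inequality \eqref{eq:lock} holds for every $k$ and all $t\ge\omega_k$. We also have the following fact.
\begin{itemize}
\item[$(*)$] If $p_{s,k}=0$ for all $s<t$, then $x_{s,j}=p_{s,j}=0$ for all $j>k$ and $s\le t$.
\end{itemize}
This follows by induction on $s$. Indeed, if $x_{s,j}=0$ for all $j>k$, then $\ell_j(x_s)=0$ and $p_{s,j}=0$ for these $j$. When $s<t$, (R1) then gives $g_{s,j}=0$.

\emph{Step 1: one coordinate is always far out.} Put $\omega_{n+1}=\infty$. We show by induction on $k$ that $p_{t,k}=0$ for $t<\omega_k$, and that
\begin{equation}\label{eq:far}
x_{t,k}\ge D_k/2\quad\text{and}\quad x_{t,j}\ge0\ \ (j>k)\qquad\text{if }\omega_k\le t<\omega_{k+1},\ t\le T .
\end{equation}
The first statement holds for $k_0$ by definition. Assume it for some $k<n$. By $(*)$, $\omega_{k+1}\ge\omega_k$ and $p_{t,k+1}=0$ for $t<\omega_k$. Let $\omega_k\le t<\omega_{k+1}$, and suppose that $p_{s,k+1}=0$ for all $s<t$. Then $x_{t,j}=0$ for $j>k+1$, and $g_{s,k+1}=-a_{k+1}p_{s,k}$ for $s<t$. Lemma \ref{lem:basic}(a) and (b) give
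\[
D_{k+1}>x_{t,k+1}\ge\frac{a_{k+1}A_k(t)}{\kappa^2(a_{k+1}+\delta)}\ge0 .
\]
By \eqref{eq:par}, $A_k(t)\le D_k/(16\kappa^2a_k)$. So \eqref{eq:lock} yields $x_{t,k}\ge D_k/2$. It follows that
\[
\ell_k(x_t)\ge\eps_k/2-\eps_{k+1}=2\eps_{k+1}\ge\ell_{k+1}(x_t)+\mu .
\]
Hence $p_{t,k+1}=0$ by Lemma \ref{lem:phi}. Induction on $t$ proves \eqref{eq:far} for $k$ and the first statement for $k+1$. For $k=n$, \eqref{eq:far} follows from $A_n(t)\le\sigma$, \eqref{eq:par} and \eqref{eq:lock}.

\emph{Step 2: no coordinate is very negative.} We show by downward induction on $k$ that $a_kx_{t,k}\ge-4\kappa^4\eps_k$ for all $t$. If $g_{s,k}\le0$ for all $s<t$, then $x_{t,k}\ge x_{1,k}\ge-D_k$. Otherwise, let $s<t$ be the last time with $g_{s,k}>0$. Then $x_{s,k}\ge D_k$ or $p_{s,k}>0$, and the latter implies $\ell_k(x_s)>0$. In either case the induction hypothesis gives $a_kx_{s,k}\ge-\frac23\kappa^4\eps_k$. By Lemma \ref{lem:basic}(c) and \eqref{eq:D1},
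\[
x_{t,k}\ge x_{s,k}-\kappa^2\alpha_1\ge x_{s,k}-3\kappa^4D_k ,
\]
which proves the claim.

\emph{Step 3: convex combinations.} Let $W=20\kappa^4$ and $\Psi(z)=\sum_kW^kz_k/D_k$. For $t$ as in \eqref{eq:far}, Steps 1 and 2 give
\[
\Psi(x_t)\ge W^k\Big(\frac12-\frac{4\kappa^4}{W-1}\Big)\ge1 .
\]
So $\Psi(z)\ge1$ at every point $z$ of the convex hull, and some $k$ satisfies $z_k/D_k\ge1/(nW^n)$. Since $\sum_{j\ge k}\ell_j(z)=a_kz_k$, some $j$ satisfies
\[
\ell_j(z)\ge\frac{\eps_n}{n^2W^n}\ge\frac{2\eps_1}{(24W)^n}\ge2\mu .
\]
Lemma \ref{lem:phi} now gives $F(z)\ge\mu$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:lower}}]
(i) Normalize $G=\varrho=1$, and take $k_0=1$. If $\delta\le B^{-3}$, take $n=d$. Otherwise take $n=1$ and let $f$ ignore the other coordinates. This suffices because, for $\delta>B^{-3}$,
\begin{equation}\label{eq:bigdelta}
\cE_m(\sigma)\le B^{3(m-1)}\cE_1(\sigma)\qquad(m\ge1).
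\end{equation}
At the kinks of the functions below we use right derivatives.

\emph{Case A: $D\ge4\kappa^2\alpha_1$.} Here $D=1$. Take $D_1=1$, $x_1=\be_1$, and
\[
f(z)=F(z)+\frac12\sum_{k=1}^n(z_k-D_k)_+ .
\]
Property (R1) holds because $a_k\le1/4$. Since $g_{1,1}\ge1/2$, Lemma \ref{lem:lock} gives (R2). The run is a relay from time $1$.

\emph{Case B: $D<4\kappa^2\alpha_1$.} Here $\alpha_1\ge1/(4\kappa^2)$, so $D_1=\alpha_1/(3\kappa^2)$ satisfies \eqref{eq:D1}. Take $x_1=-\min(D,D_1/4)\be_1$ and
\[
f(z)=F(z)+\frac12(-z_1)_++\frac12\sum_{k=2}^n(z_k-D_k)_+ .
\]
Then $g_1=-\be_1/2$ and $1/(2\kappa)\le u_{1,1}\le3\kappa/2$. Lemma \ref{lem:basic}(b) gives $x_{2,1}\ge3D_1/4$. Since $m_{1,1}<0$, Lemma \ref{lem:basic}(c) with $\omega=1$ and $t'=2$ gives \eqref{eq:lock} for $k=1$ and all $t\ge2$. The run is a relay from time $2$.

In both cases $f$ is convex, its subgradients have $\ell_\infty$-norm at most $1$, and $f\ge F\ge0=f(0)$. The bound follows from Lemma \ref{lem:relay} and $\mu\ge\cE/B^{2n+2}$. Finally, move every kink slightly to the left. This preserves these properties and the first $T$ gradients, and it makes $f$ differentiable at $x_1,\dots,x_T$.

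(ii) Normalize $G=\alpha=1$. Take $\sigma=2\sqrt T$, $f=F$ and $x_1=0$. We first describe a deterministic run with $g_t=\nabla F(x_t)+\eta_t$ that is a relay from a time $\omega\le T/2$ and satisfies
\begin{equation}\label{eq:pert}
\norm{\eta_t}_\infty\le\tfrac12,\qquad\sum_t\norm{\eta_t}_\infty\le\tfrac12(d+1).
\end{equation}
If $\delta>B^{-3}$, take $n=k_0=1$, $D_1=1/(3\kappa^2)$, $\eta_1=-\be_1/2$, and $\eta_t=0$ for $t\ge2$. As in Case B, this is a relay from time $2$.

If $\delta\le B^{-3}$, take $n=d+1$, $k_0=2$ and $D_1=1$. There are then $d$ coordinates, and the perturbation does the work of the missing first one. Put $\gamma=1/(BD_2^2)$. The definition of $D_2$ gives $a_2\le\gamma$ and $\delta\le\gamma$. Feed the algorithm $g_t=-\gamma\be_2$ before the first time $\omega$ with $x_{\omega,2}\ge D_2$. From time $\omega$ on, feed it $\nabla F(x_t)$, adding $\be_k/2$ at the first time that $x_{t,k}\ge D_k$, for each $k$. By Lemma \ref{lem:lock}, this is a relay from time $\omega$.

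For $t<\omega$, Lemma \ref{lem:basic} gives $x_{t+1,2}\ge\sqrt t/(2\kappa^2)$. Hence $\omega\le5\kappa^4D_2^2$. Before time $\omega$ we have $\norm{\eta_t}_\infty\le2\gamma$, and $2\gamma\omega\le1/2$. This proves \eqref{eq:pert}. To bound $\omega$, let $j$ attain the minimum in \eqref{eq:E}. If $j\ge2$ then $\cE^{-2}\le\sigma$, and if $j=1$ then $1/\delta\le\sigma$. Therefore
\[
D_2^2\le B^{2n}\min(\cE^{-2},1/\delta)\le2B^{2n}\sqrt T .
\]
So $\omega\le T/2$ when $T\ge c^{-d}$ and $c$ is small enough.

It remains to turn the fixed vectors $\eta_t$ into noise. Let $h_t=\norm{\eta_t}_\infty$. Independently for each $t$, put $\xi_t=\eta_t$ with probability $1/(1+2h_t)$, and $\xi_t=-\eta_t/(2h_t)$ otherwise. Then $\E\xi_t=0$ and $\norm{\xi_t}_\infty\le1/2$, so this is a stochastic problem. By \eqref{eq:pert}, it follows the run above with probability at least $\prod_te^{-2h_t}\ge e^{-d-1}$. Since $F\ge0$, Lemma \ref{lem:relay} gives $\E F(\bar x)\ge e^{-d-1}\mu$. We conclude using $\cE_n(2\sqrt T)\ge\cE_n(\sqrt T)/2$, and \eqref{eq:bigdelta} if $\delta>B^{-3}$.
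\end{proof}

{\medskip\noindent\bf Outline of our solution.}
There are two ways to deal with the boxed term in \eqref{eq:box}.
\begin{itemize}
\item In Section \ref{sec:upper} we keep the algorithm. A weight matters only after it crosses a certain decreasing threshold, and each weight crosses at most once. Each crossing time is then bounded in terms of the earlier ones.
\item In Section \ref{sec:new} we change the update so that the boxed term cancels.
\end{itemize}

\section{New convergence theorem for AMSGrad}\label{sec:upper}

The next theorem shows that the problems of Section \ref{sec:lower} are essentially the worst ones.

\begin{thm}[Upper bounds]\label{thm:upper}
Run Algorithm \ref{alg:main} with $\alpha_t=\alpha/\sqrt t$. There is $C_*$, depending only on $\kappa$ and $D/\alpha$, such that the following holds for all $d,T\ge1$. Every exact problem satisfies
\[
f(x_T)-f^*\le C_*^d\,G\alpha\,\ln^3(eT)\,\cE_d(\sqrt T).
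\]
For $\zeta\in(0,1)$, every stochastic problem satisfies, with probability at least $1-\zeta$,
\[
f(x_T)-f^*\le C_*^d\,G\alpha\,\ln^3(eT/\zeta)\,\cE_{d+1}(\sqrt T).
\]
\end{thm}

We normalize $G=\alpha=1$, so that $\delta\le u_{t,i}\le2\kappa$. The letter $C$ denotes quantities that may change from line to line and are at most the $d$th power of a number depending only on $\kappa$ and $D$. Let $L=\ln(eT/\zeta)$, with $\zeta=1$ in the exact case.

In the exact case let $n=d$. In the stochastic case let $n=d+1$, and add a \emph{dummy coordinate} in which all iterates and gradients are $0$ and $u_{t,n}=1$. Put $U_t=\max_{i\le n}u_{t,i}$. We also put $x_0=x^*$ and $C_0=\max(D,2\kappa)$. By Lemma \ref{lem:basic}(a),
\begin{equation}\label{eq:speed}
\norm{x_t-x_{t-1}}_\infty\le C_0\alpha_t\qquad(t\ge1).
\end{equation}
A \emph{window} is an interval of integers $(s,s']$ with $0\le s<s'\le T$. For a given window we write
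\[
y_t=x_t-x_s,\qquad\Delta_t=f(x_t)-f(x_s),\qquad V=\sum_{t=s+1}^{s'}\alpha_t^2\le L .
\]

The proof of Theorem \ref{thm:upper} uses Lemmas \ref{lem:energy}, \ref{lem:growth} and \ref{lem:mono} below.

\begin{lem}\label{lem:energy}
There is a constant $C_1$ with $C_0^2\le C_1\le C$ such that, for all windows and all $t\in(s,s']$,
\begin{equation}\label{eq:energy}
\norm{y_{t+1}}_{u_t}^2+2\sum_{r=s+1}^t\alpha_r\Delta_r\le Q_t ,
\end{equation}
where
\[
Q_t=C_1LVU_t+\sum_{r=s+2}^t\Big(\norm{y_r}_{u_r-u_{r-1}}^2+\frac{\alpha_r^2}V\norm{y_r}_{u_r}^2\Big).
\]
This always holds in the exact case. In the stochastic case it holds on an event of probability at least $1-\zeta$.
\end{lem}

\begin{proof}
The update gives $\norm{y_{r+1}}_{u_r}^2=\norm{y_r}_{u_r}^2-2\alpha_r\ip{m_r}{y_r}+\norm{x_{r+1}-x_r}_{u_r}^2$. By \eqref{eq:speed}, both $\norm{y_{s+1}}_{u_{s+1}}^2$ and $\sum_{r=s+1}^t\norm{x_{r+1}-x_r}_{u_r}^2$ are at most $CVU_t$. By Lemma \ref{lem:mom} and \eqref{eq:speed},
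\[
\sum_{r=s+1}^t\alpha_r\ip{g_r-m_r}{y_r}=\sum_{q=s+1}^t\Big\langle x_q-x_{q-1},\sum_{r=q}^t\alpha_r(g_r-m_r)\Big\rangle\le CVU_t .
\]
Summing the first identity over $r$, we therefore obtain
\begin{equation}\label{eq:energy2}
\norm{y_{t+1}}_{u_t}^2+2\sum_{r=s+1}^t\alpha_r\ip{g_r}{y_r}\le CVU_t+\sum_{r=s+2}^t\norm{y_r}_{u_r-u_{r-1}}^2 .
\end{equation}
In the exact case $\Delta_r\le\ip{g_r}{y_r}$ by convexity, and the proof is complete.

In the stochastic case, put $\lambda=1/(2dC_0V)$ and $Z_r=\lambda\alpha_r\ip{g_r}{y_r}$ for $r\in(s,s']$. By \eqref{eq:speed}, $\alpha_r\norm{y_r}_\infty\le C_0V$, so $|Z_r|\le1/2$. Convexity gives $\E_rZ_r\ge\lambda\alpha_r\Delta_r$. Since $g_{r,i}^2\le|g_{r,i}|\le\kappa u_{r,i}$, the Cauchy--Schwarz inequality gives
\[
2Z_r^2/\lambda\le2\lambda d\kappa\,\alpha_r^2\norm{y_r}_{u_r}^2\le\frac{\alpha_r^2}V\norm{y_r}_{u_r}^2 .
\]
Apply Lemma \ref{lem:mart} with failure probability $\zeta/T^2$ to each of the at most $T^2$ windows. On the resulting event,
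\[
2\sum_{r=s+1}^t\alpha_r\Delta_r\le2\sum_{r=s+1}^t\alpha_r\ip{g_r}{y_r}+\sum_{r=s+1}^t\frac{\alpha_r^2}V\norm{y_r}_{u_r}^2+CLV .
\]
The term $r=s+1$ of the last sum is at most $CVU_t$. The dummy coordinate ensures that $U_t\ge1$, so \eqref{eq:energy} follows from \eqref{eq:energy2}.
\end{proof}

From now on we work on the event of Lemma \ref{lem:energy}. The rest of the argument is deterministic.

\begin{lem}\label{lem:growth}
Suppose that $\Delta_t\ge0$ throughout a window. Let $\nu_t>0$ satisfy $\nu_t\norm{y_t}_\infty^2\le Q_{t-1}$ for $s+2\le t\le s'$. Put
\[
\Gamma_i(r,t)=\prod_{q=r+1}^t\Big(1+\frac{u_{q,i}-u_{q-1,i}}{\max(u_{q-1,i},\nu_q)}\Big).
\]
Let $w_{s+1}=U_{s+1}$, and $w_r=U_r-U_{r-1}$ for $r\ge s+2$. Then, for $t\in(s,s']$,
\[
Q_t\le eC_1LV\sum_{r=s+1}^tw_r\prod_{i=1}^n\Gamma_i(r,t).
\]
\end{lem}

\begin{proof}
Let $t\ge s+2$. By \eqref{eq:energy}, $\norm{y_t}_{u_{t-1}}^2\le Q_{t-1}$. Hence $y_{t,i}^2\le Q_{t-1}/\max(u_{t-1,i},\nu_t)$, and
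\[
\norm{y_t}_{u_t}^2\le Q_{t-1}+\norm{y_t}_{u_t-u_{t-1}}^2\le Q_{t-1}\prod_i\Gamma_i(t-1,t).
\]
The definition of $Q_t$ now gives
\[
Q_t\le(1+\alpha_t^2/V)\,Q_{t-1}\prod_i\Gamma_i(t-1,t)+C_1LVw_t .
\]
Iterate this from $Q_{s+1}=C_1LVw_{s+1}$, and use $\prod_t(1+\alpha_t^2/V)\le e$.
\end{proof}

The next lemma says that the objective values are almost decreasing.

\begin{lem}\label{lem:mono}
For $1\le r\le T$, we have $f(x_T)\le f(x_r)+CL^3/\sqrt r$.
\end{lem}

\begin{proof}
In this proof we add the dummy coordinate in the exact case too. This only increases $Q_t$, so Lemmas \ref{lem:energy} and \ref{lem:growth} remain valid. In every window, \eqref{eq:speed} gives $\norm{y_t}_\infty^2\le C_0^2TV\le TQ_{t-1}$. Thus we may take $\nu_t=1/T$.

Cut $\{r,\dots,T\}$ into maximal blocks on which $\lfloor\log_2t\rfloor$ and all the numbers $\lfloor\log_2\max(u_{t,i},1/T)\rfloor$ are constant. These numbers are nondecreasing in $t$, so there are at most $CL$ blocks.

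Let $s'$ be the last index of a block. Suppose that $s<s'$ lies in the same block and minimizes $f(x_t)$ over $s\le t\le s'$. On the window $(s,s']$ we have $\Delta_t\ge0$, and every $\Gamma_i$ is at most $\exp(u_{s',i}/\max(u_{s,i},1/T))\le e^2$. Lemmas \ref{lem:energy} and \ref{lem:growth} give
\[
\sum_{t=s+1}^{s'}\alpha_t\Delta_t\le CL\sum_{t=s+1}^{s'}\alpha_t^2 .
\]
The step sizes in a block differ by a factor of at most $\sqrt2$. So the mean of $\Delta_t$ over the window is at most $CL/\sqrt r$. Let $s''$ minimize $f(x_t)$ over $(s+s')/2<t\le s'$. Since $\Delta_t\ge0$, we get $f(x_{s''})\le f(x_s)+CL/\sqrt r$. Moreover, $s''$ minimizes $f(x_t)$ over $s''\le t\le s'$, and $s'-s''<(s'-s)/2$.

Start from a minimizer over the whole block, and repeat this step until $s'$ is reached. At most $1+\log_2T$ steps are needed. Thus $f(x_{s'})$ exceeds the minimum over the block by at most $CL^2/\sqrt r$. Passing to the first index of the next block changes $f$ by at most $d\kappa/\sqrt r$. Summing over the blocks proves the lemma.
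\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:upper}}]
Put $\cE=\cE_n(\sqrt T)\in[T^{-1/2},1]$ and $t_0=1/(4\cE^2)\le T/4$. Suppose that
\[
f(x_T)-f^*\ge\eps:=HL^3\cE .
\]
We derive a contradiction when $H$ exceeds a quantity of type $C$. The quantities $C$ below do not depend on $H$.

\emph{Step 1: choice of the window.} For large $H$, Lemma \ref{lem:mono} gives $f(x_t)-f^*\ge\eps/2$ whenever $t_0\le t\le T$. Choose $s\in\{0,\dots,T\}$ to minimize
\[
f(x_s)-\frac\eps4\min\big(1,\sqrt{s/t_0}\big).
\]
Comparison with the index $0$ gives $f(x_s)\le f^*+\eps/4$. Hence $s<t_0$. We use the window $(s,T]$, on which
\[
\Delta_t\ge\frac{\eps(\sqrt t-\sqrt s)}{4\sqrt{\max(t,t_0)}} .
\]
For $t\le t_0$ this follows from the choice of $s$, and for $t\ge t_0$ it follows from $\Delta_t\ge\eps/4$. Since $\alpha_r\ge\sqrt r-\sqrt{r-1}$, we have $\sum_{r=s+1}^t\alpha_r(\sqrt r-\sqrt s)\ge(\sqrt t-\sqrt s)^2/2$. So \eqref{eq:energy} gives
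\begin{equation}\label{eq:Qlow}
Q_t\ge\frac{\eps(\sqrt t-\sqrt s)^2}{4\sqrt{\max(t,t_0)}},\qquad\text{and in particular}\qquad Q_t\ge\frac{\eps\sqrt t}{16}\quad\text{if }t\ge4t_0 .
\end{equation}
For $t\ge s+2$, \eqref{eq:speed} gives $\norm{y_t}_\infty\le2C_0(\sqrt t-\sqrt s)\le4C_0(\sqrt{t-1}-\sqrt s)$. Hence, if $H\ge64C_0^2$, Lemma \ref{lem:growth} applies with the nonincreasing thresholds
\[
\nu_t=\frac{\cE}{\sqrt{\max(t,t_0)}} .
\]
They satisfy $1/T\le\nu_t\le1$ for $1\le t\le T$.

\emph{Step 2: the cost of each crossing.} Let $\tau_i$ be the first $t\in(s,T]$ with $u_{t,i}\ge\nu_t$, and let $\tau_i=T+1$ if there is none. Relabel the coordinates so that $\tau_1\le\dots\le\tau_n$. Put
\[
M_i=\min(1/\nu_{\tau_i},1/\delta),\qquad\text{so that}\qquad1\le M_1\le\dots\le M_n .
\]
Let $s<r\le t\le T$. In $\Gamma_i(r,t)$, the factors with $q<\tau_i$, if any, have product at most $\exp(u_{\tau_i-1,i}/\nu_{\tau_i-1})\le e$. The factor with $q=\tau_i$ is at most $2u_{\tau_i,i}/\nu_{\tau_i}$. Every factor with $u_{q-1,i}>0$ is at most $u_{q,i}/u_{q-1,i}$. Therefore
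\begin{equation}\label{eq:Gamma}
\Gamma_i(r,t)\le e\ \text{ if }t<\tau_i,\qquad\nu_{\tau_i}\Gamma_i(r,t)\le4e\kappa,\qquad u_{r,i}\Gamma_i(r,t)\le2\kappa .
\end{equation}
Since $u_{r,i}\ge\delta$, it follows that $\Gamma_i(r,t)\le4e\kappa M_i$.

Let $k$ be the number of indices $i$ with $\tau_i\le t$. We claim that
\begin{equation}\label{eq:claim}
\max(U_r,\nu_t)\prod_{i=1}^n\Gamma_i(r,t)\le CM_2\cdots M_k ,
\end{equation}
where an empty product equals $1$. Suppose first that $U_r=u_{r,j}\ge\nu_t$. Then $u_{t,j}\ge\nu_t$, so $j\le k$. The last bound in \eqref{eq:Gamma} removes the factor $M_j$, and $M_j\ge M_1$. Suppose next that $U_r<\nu_t$. Then $\nu_t\Gamma_1(r,t)\le4e\kappa$, by the first bound in \eqref{eq:Gamma} if $k=0$ and by the second if $k\ge1$. This proves \eqref{eq:claim}.

Moreover,
\[
\sum_{r=s+1}^t\frac{w_r}{\max(U_r,\nu_t)}\le\int_0^{2\kappa}\frac{du}{\max(u,\nu_t)}\le1+\ln(2\kappa T).
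\]
Put $\tau_{n+1}=T+1$. Lemma \ref{lem:growth}, with $V\le L$ and $M_i\ge1$, now gives
\begin{equation}\label{eq:Qup}
Q_t\le CL^3M_2\cdots M_k\qquad\text{for }1\le k\le n\text{ and }s<t<\tau_{k+1}.
\end{equation}

\emph{Step 3: the crossing times.} Define
\[
S_1=1/\cE,\qquad S_{k+1}=S_k\min(S_k/\cE,1/\delta).
\]
We prove by induction on $k\le n$ that
\begin{equation}\label{eq:ind}
M_2\cdots M_k\le2^k\cE S_k\qquad\text{and}\qquad\tau_{k+1}-1<S_k^2 .
\end{equation}
The first inequality is clear for $k=1$. Assume it for some $k$, and put $t=\tau_{k+1}-1$. If $t<4t_0=S_1^2$, the second inequality holds. Otherwise \eqref{eq:Qlow} and \eqref{eq:Qup} give $H\sqrt t\le2^{n+4}CS_k$, so it holds once $H>2^{n+4}C$. Consequently $\max(\tau_{k+1},t_0)\le2S_k^2$. If $k<n$, this yields $M_{k+1}\le2\min(S_k/\cE,1/\delta)$, which proves the first inequality for $k+1$.

For $k=n$, \eqref{eq:ind} says that $T<S_n^2$. On the other hand, the recursion gives $S_j\le\cE^{-(2^j-1)}$ and $S_n\le S_j\delta^{-(n-j)}$. For the index $j$ that attains the minimum in \eqref{eq:E}, we obtain
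\[
S_n\le\cE^{-(2^j-1)}\delta^{-(n-j)}=\sqrt T .
\]
This is a contradiction.
\end{proof}

Together, the two theorems determine the rate.

\begin{cor}\label{cor:rate}
Let $\alpha_t=\alpha/\sqrt t$. Then $f(x_t)\to f^*$ almost surely on every problem. Let $n=d$ for the class of exact problems, and $n=d+1$ for the class of stochastic problems. There are $c,C_*>0$, depending only on $\kappa$ and $D/\alpha$, such that for $T\ge\max(2,c^{-d})$,
\[
c^d\le\frac{\sup\,\E[f(x_T)-f^*]}{G\alpha\,\cE_n(\sqrt T)}\le C_*^d\ln^3(eT),
\]
where the supremum is over the class. The same bounds hold with $R(T)/T$ in place of $f(x_T)-f^*$.
\end{cor}

\begin{proof}
Almost sure convergence follows from Theorem \ref{thm:upper} with $\zeta=T^{-2}$ and the Borel--Cantelli lemma. Integrating the tail bound gives the upper bound in expectation. For the regret, sum over $t$ and use $\cE_n(\sqrt t)\le\sqrt{T/t}\,\cE_n(\sqrt T)$. The lower bounds follow from Theorem \ref{thm:lower}, with $\sigma=2\sqrt T$ in part (i).
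\end{proof}

\section{New version of AMSGrad without projection}\label{sec:new}

The slowdown disappears if a coordinate is pulled back towards its starting value whenever its weight grows. This is a form of dual averaging \cite{N09,DHS,OP}, and it follows the stabilization idea of Fang et al.\ \cite{FHPF}. We claim no novelty for that idea. We include it to show that the slow rate comes from the boxed term in \eqref{eq:box} and is not a price of coordinatewise adaptivity.

\begin{algorithm}[H]
\caption{Anchored AMSGrad and AdamX.}\label{alg:new}
\begin{algorithmic}
\State Set $u_0=0$ and run Algorithm \ref{alg:main} with its last line replaced by
\State $x_{t+1}=x_1+(u_{t-1}/u_t)(x_t-x_1)-\alpha_tm_t/u_t$
\end{algorithmic}
\end{algorithm}

The new update agrees with the old one in every coordinate where $\hat v_t=\hat v_{t-1}$. It uses no bound on $D$ or $G$.

\begin{thm}\label{thm:new}
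Let $\alpha_t=\alpha/\sqrt t$. On every exact or stochastic problem, Algorithm \ref{alg:new} satisfies
\[
\frac{\sum_{t=1}^T\alpha_t\,\E[f(x_t)-f^*]}{\sum_{t=1}^T\alpha_t}\le\frac{2\kappa^4dG}{\sqrt T}\Big(\frac{D^2}\alpha+7\alpha\ln(eT)\Big).
\]
\end{thm}

\begin{proof}
Translate so that $x_1=0$, fix a coordinate, and omit its index. Let $h_t=u_t-u_{t-1}$ and $L=\ln(eT)$. The statements about $u_t$ and $m_t$ in Lemmas \ref{lem:basic}(a) and \ref{lem:mom} still hold. The update gives
\[
u_tx_{t+1}=-\sum_{s\le t}\alpha_sm_s,\qquad u_t(x_t-x_{t+1})=h_tx_t+\alpha_tm_t .
\]
Hence $|x_t|\le\kappa\sum_{s<t}\alpha_s$ and $\alpha_t|x_t|\le2\kappa\alpha^2$. Using $h_t\le u_t$ and $|m_t|\le\kappa u_t$, we get
\begin{align*}
2\alpha_tm_tx_t&=u_{t-1}x_t^2-u_tx_{t+1}^2+u_t(x_{t+1}-x_t)^2-h_tx_t^2\\
&\le u_{t-1}x_t^2-u_tx_{t+1}^2+4\kappa^2\alpha^2h_t+\kappa^2\alpha_t^2u_t .
\end{align*}
Also $-2x^*\sum_{t\le T}\alpha_tm_t=2u_Tx_{T+1}x^*\le u_T(x_{T+1}^2+D^2)$. Therefore
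\[
\sum_{t\le T}\alpha_tm_t(x_t-x^*)\le\tfrac12u_T(D^2+5\kappa^2\alpha^2L).
\]
Next, replace $b_{T+1}$ by $0$ and sum by parts:
\begin{align*}
\sum_{t\le T}\alpha_t(g_t-m_t)(x_t-x^*)
&=\sum_{t\le T}(b_t-b_{t+1})m_t(x_t-x^*)+\sum_{t\le T}b_{t+1}m_t(x_t-x_{t+1})\\
&\le\kappa u_T\Big(b_1D+\kappa\sum_{t<T}b_{t+1}\alpha_t\Big)+\kappa^2\sum_{t\le T}\alpha_t\big(h_t|x_t|+\kappa\alpha_tu_t\big)\\
&\le u_T(\kappa^2\alpha D+4\kappa^3\alpha^2L).
\end{align*}
Adding the two estimates gives $\sum_{t\le T}\alpha_tg_t(x_t-x^*)\le\kappa^3u_T(D^2+7\alpha^2L)$. Now sum over the coordinates and take expectations. The theorem follows from convexity, $u_T\le2\kappa G$, and $\sum_{t\le T}\alpha_t\ge\alpha\sqrt T$.
\end{proof}

\section{Conclusion}

Without projection, AMSGrad and AdamX still drive a convex Lipschitz objective to its minimum whenever a minimizer exists. The projection is nevertheless essential to their known rate. In its absence the worst-case error is $\cE_d(\sqrt T)$ with exact gradients and $\cE_{d+1}(\sqrt T)$ with noise, up to the factors in Corollary \ref{cor:rate}. These are worst-case statements, and the hard functions depend on the horizon $T$. We have not determined the correct power of the logarithm, or the rate for functions with Lipschitz gradient when there is no noise.

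\end{document}
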